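# A Single Spin Flip Suffices: The Effective Lie Algebra of QAOA on Large Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-algebraic theory of barren plateaus gives the gradient variance of a deep circuit once its dynamical Lie algebra is known. For the Quantum Approximate Optimization Algorithm (QAOA), the existing general methods for finding this algebra need edge weights or degrees that distinguish the vertices. They therefore miss unweighted regular graphs, the standard benchmark. We treat MaxCut on every sufficiently large connected regular graph that has degree at least three and is not complete. On the invariant subspace $W$ generated by the initial state, the algebra contains $\mathfrak{su}(W)$ if the graph is not bipartite, and equals $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$ if it is. In the limit of large depth, the gradient variance in the bulk of the circuit is therefore $1/\dim W$ up to polynomial factors. We show that $\dim W$ is exponential for almost all regular graphs of fixed degree at least three, and for periodic hypercubic lattices of fixed dimension at least two. Deep QAOA has a barren plateau on both families. We do not bound the depth at which the limit is approached.

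## I. Introduction

A parameterized quantum circuit has a barren plateau (BP) when the variance of its gradients is exponentially small in the number of qubits [1]. Larocca *et al.* conjectured that this variance is governed by the dynamical Lie algebra (DLA) of the circuit [2]. Fontana *et al.* [3] and Ragone *et al.* [4] proved exact formulas for deep circuits whose observable lies in the DLA. Two main motivations were QAOA [5] and the Hamiltonian variational ansatz [6].

To evaluate these formulas, one must know the simple ideals of the DLA and how they act on the initial state. For QAOA this is difficult, because each of its two generators acts on all qubits at once. The algebra is known for paths, cycles and complete graphs [7–10]. Mao *et al.* found it for generic edge weights and for almost all dense graphs, by splitting the mixer into single-qubit terms [11]. For unweighted graphs their splitting starts from the parities of the vertex degrees, so it cannot start on a regular graph. This leaves out random cubic graphs and the transverse-field Ising model on a periodic square lattice. In the second example no splitting is possible at all, since every element of the DLA is translation invariant.

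In this work we determine how the DLA acts on the subspace explored by the circuit, for all large connected non-complete regular graphs of degree at least three. It always acts as a full classical Lie algebra in its defining representation, up to scalars. We never isolate a qubit. Instead we show that the uniform superposition of single spin flips above the ferromagnetic state is created by a single root vector, and that this fact is very restrictive. We then bound the dimension of the subspace from below. This gives BPs, in the limit of large depth, on random regular graphs of fixed degree at least three and on periodic hypercubic lattices of fixed dimension at least two.

## II. Results

### A. General Framework

Let $\Gamma$ be a simple connected $d$-regular graph with $n$ vertices and $m=dn/2$ edges. Put
$$B=\sum_v X_v,\qquad C=\sum_{\{u,v\}\text{ an edge}}Z_uZ_v .$$

**Definition 1 (QAOA).** The state and cost at depth $p$ are
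$$|\psi\rangle=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}|+\rangle^{\otimes n},\qquad \mathcal L=\langle\psi|C|\psi\rangle .$$
Variances are taken over independent angles, uniform on $[0,2\pi)$.

Minimizing $C$ is the MaxCut problem. The DLA $\mathfrak g$ is the real Lie algebra generated by $iB$ and $iC$.

**Definition 2 (Effective DLA).** Let $W$ be the smallest subspace that contains $|+\rangle^{\otimes n}$ and is invariant under $B$ and $C$. Put $D=\dim W$. The *effective DLA* $\mathfrak g_W$ is the restriction of $\mathfrak g$ to $W$.

The circuit never leaves $W$, so only $\mathfrak g_W$ affects the cost. Following Refs. [2, 3], and ignoring global phases, we call the circuit *subspace controllable* if $\mathfrak g_W\supseteq\mathfrak{su}(W)$. We write $\mathfrak{so}(W)$ and $\mathfrak{sp}(W)$ for the skew-Hermitian operators commuting with an antiunitary $J$ on $W$ with $J^2=1$ and $J^2=-1$, respectively.

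### B. DLA–BP Connection

We use the following formulas. Let a compact connected simple group with Lie algebra $\mathfrak k$ act unitarily, let $iO,iH\in\mathfrak k$, and let $\rho_{\mathfrak k}$ be the orthogonal projection of the initial state onto $i\mathfrak k$. For a Haar-random circuit [4],
$$\operatorname{Var}\langle O\rangle=\frac{\|O\|_F^2\,\|\rho_{\mathfrak k}\|_F^2}{\dim\mathfrak k}.\tag{1}$$
For a gate generated by $H$ and placed between two independent Haar-random circuits, the variance of the derivative is [3]
$$\operatorname{GradVar}=\frac{\|H\|_{\rm K}^2\,\|O\|_F^2\,\|\rho_{\mathfrak k}\|_F^2}{(\dim\mathfrak k)^2}.\tag{2}$$
Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm K}$ is the Killing norm.

When the algebra is not simple, each simple ideal contributes such a term. A lower bound on $\dim\mathfrak g$ therefore does not prove a BP, since one small ideal can dominate the sum.

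### C. The Effective DLA of a Regular Graph

**Theorem 1 (Classification).** *There is an absolute constant $n_0$ with the following property. Let $\Gamma$ be connected, $d$-regular and not complete, with $d\ge3$ and $n\ge n_0$.*

1. *If $\Gamma$ is not bipartite, then $\mathfrak{su}(W)\subseteq\mathfrak g_W\subseteq\mathfrak u(W)$.*
2. *If $\Gamma$ is bipartite and $n\equiv0\pmod4$, then $\mathfrak g_W=\mathfrak{so}(W)$.*
3. *If $\Gamma$ is bipartite and $n\equiv2\pmod4$, then $\mathfrak g_W=\mathfrak{sp}(W)$.*

The degree may grow with $n$. Nothing is assumed about girth, expansion or automorphisms.

For $H\in\{B,C\}$, let $\sigma_H^2$ be the variance of the $D$ eigenvalues of $H|_W$. Let $\operatorname{GradVar}_H$ be the limit of $\operatorname{Var}[\partial_\theta\mathcal L]$ for an angle $\theta$ of $H$, as the numbers of layers before and after it both tend to infinity.

**Theorem 2 (Variance).** *Under the hypotheses of Theorem 1,*
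$$\lim_{p\to\infty}\operatorname{Var}[\mathcal L]=\frac{\sigma_C^2}{D\pm1},\qquad
\operatorname{GradVar}_H=\bigl(2+O(1/D)\bigr)\frac{\sigma_H^2\sigma_C^2}{D},$$
*where the minus sign occurs exactly in case 2, and $\frac1{m+1}\le\sigma_H^2\le m^2$. Moreover, with the maximum taken over all $2p$ angles,*
$$\limsup_{p\to\infty}\ \max_\theta\operatorname{Var}[\partial_\theta\mathcal L]\le\frac{4m^4}{D-1}.\tag{3}$$

### D. Interpretation of Results

Theorem 1 excludes two ways in which a circuit can keep large gradients while exploring a large space. The first is a product of small ideals. This occurs on the cycle, where the semisimple part of the DLA is a sum of copies of $\mathfrak{su}(2)$ [7, 9]. The second is a small simple algebra in a large representation, as in the compound ansatz of Ref. [3].

Neither occurs for the graphs of Theorem 1. There $\dim\mathfrak g_W=\Theta(D^2)$, so the bulk gradient variance is $(\dim\mathfrak g_W)^{-1/2}$ up to polynomial factors in both directions. Whether there is a BP depends only on $D$.

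### E. Barren Plateaus on Random Regular Graphs and Lattices

A *comb with $t$ teeth* is a path together with $t$ pendant vertices attached to distinct vertices of the path.

**Theorem 3 (Dimension).** *Let $\Gamma$ be connected and $d$-regular, with $d\ge3$.*

1. *$D\ge2^{L-1}$, where $L=\lfloor(n/4d^2)^{1/3}\rfloor$.*
2. *If $\Gamma$ contains an induced comb with $t$ teeth and fewer than $n/2$ vertices, then $D\ge2^{(t-3)/4}$.*

**Corollary 4 (Barren plateaus).** *Fix $d\ge3$ and $\delta\ge2$. As $n\to\infty$, the left side of (3) is*

1. *at most $2^{-\Omega(n)}$, with probability $1-o(1)$, for a uniformly random $d$-regular graph;*
2. *at most $2^{-\Omega(n)}$ for the periodic lattice $\mathbb Z_M^\delta$, where $n=M^\delta$;*
3. *at most $2^{-\Omega(n^{1/3})}$ for every connected $d$-regular graph.*

### F. Comparison with Previous Approaches

When every vertex and edge has its own angle, the DLA is known for all connected graphs [8, 12]. The same division into unitary, orthogonal and symplectic types appears there. Mao *et al.* show that the standard DLA equals this multi-angle algebra for generic weights, for almost all graphs $G(n,1/2)$, and for several explicit irregular families [11]. Related work breaks symmetry by fixing the value of one vertex [13].

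Where it applies, equality with the multi-angle algebra is a stronger conclusion than ours, since it describes the action on the whole Hilbert space. It is false whenever the graph has a nontrivial automorphism. The analyses of cycles and complete graphs [7, 9, 10] instead use the special structure of those graphs. Theorem 1 treats symmetric and asymmetric regular graphs by one argument.

Our one algebraic identity is a component of a Dolan–Grady relation [14]. Relations of this kind define the Onsager algebra, which underlies the solution of the cycle [9], and its generalizations [15].

## III. Discussion

On every large connected non-bipartite regular graph that has degree at least three and is not complete, QAOA is subspace controllable. Results that assume subspace controllability, such as those in Ref. [2], therefore apply to it. In the bipartite case, the only constraint on the dynamics within $W$ is one antiunitary symmetry.

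Three questions remain open. First, all our variance statements take $p\to\infty$ for a fixed graph. We give no mixing time, and shallow circuits can behave very differently [16]. Second, we do not identify $W$. It lies in the space of states fixed by the global spin flip and by the automorphisms of $\Gamma$, but we do not know whether equality holds for a random regular graph. Third, we expect $D$ to be exponential for every connected regular graph of fixed degree $d\ge3$. In that generality we have proved only a stretched exponential bound.

## IV. Methods

We use standard facts about roots and highest weights [17].

### A. The Spin-Flip Operators

The space $W$ is irreducible. Indeed, an invariant subspace of $W$ has an invariant orthogonal complement. The vector $|+\rangle^{\otimes n}$ spans an eigenspace of $B$, so it lies in one of the two.

For a vertex set $S$, put $[S]=(|S\rangle+|S^c\rangle)/\sqrt2$, where $|S\rangle$ is the computational basis state with support $S$. These vectors, one for each cut $\{S,S^c\}$, are an orthonormal basis of the $+1$ eigenspace of $X^{\otimes n}$. That eigenspace contains $W$.

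The operator $Q=(m-C)/2$ multiplies $[S]$ by the number of cut edges. Since $\Gamma$ is connected, its kernel is spanned by $\Omega=[\varnothing]$. Projecting $|+\rangle^{\otimes n}$ onto this kernel shows that $\Omega\in W$.

Let $k_S(v)$ be the number of cut edges at $v$. For $0\le k\le d$, define
$$e_k[S]=\sum_{v:\,k_S(v)=k}[S\triangle\{v\}].$$
These matrices have nonnegative entries, and
$$B=\sum_ke_k,\qquad[Q,e_k]=(d-2k)e_k,\qquad e_k^\dagger=e_{d-k}.$$

Let $\mathfrak l$ be the complex Lie algebra generated on $W$ by $1$, $B$ and $Q$. It contains every $e_k$, because these are the eigencomponents of $B$ under $\operatorname{ad}_Q$. It is closed under adjoints and acts irreducibly. Hence $\mathfrak l=\mathbb C1\oplus\mathfrak s$, where $\mathfrak s$ is semisimple and is the complexification of $[\mathfrak g_W,\mathfrak g_W]$.

Put $x=e_0\Omega=\sum_v[\{v\}]$. Since $d\ge3$, the definition gives
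$$e_k\Omega=0\ \ (k\ge1),\qquad e_1x\ne0,\qquad e_kx=0\ \ (2\le k<d),\qquad e_dx=n\Omega.\tag{4}$$

**Lemma 5.** $[e_0,[e_0,e_1]]=0$.

*Proof.* Each $Z_uZ_v$ is a sum of eigenvectors of $\operatorname{ad}_B$ with eigenvalues $0$ and $\pm4$. This gives the Dolan–Grady relation
$$[B,[B,[B,Q]]]=16[B,Q].$$
Substitute $B=\sum e_k$ and $[B,Q]=-\sum(d-2k)e_k$, and take the component with $\operatorname{ad}_Q$-eigenvalue $3d-2$. The right side contributes nothing. The left side contributes
$$-d\,[e_0,[e_1,e_0]]-(d-2)[e_0,[e_0,e_1]]=2[e_0,[e_0,e_1]].\qquad\square$$

The Hermitian operator $h=[e_d,e_0]$ commutes with $Q$. The next lemma is the main observation of the paper.

**Lemma 6.** *The joint eigenspace on which $Q=d$ and $h=n-2d-2$ is spanned by $x$.*

*Proof.* Flips at distinct nonadjacent vertices commute. Let $\nu_k(S)$ count the vertices with $k_S(v)=k$. Collecting the terms at equal or adjacent vertices gives
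$$h[S]=\bigl(\nu_0(S)-\nu_d(S)\bigr)[S]
+\sum_{\substack{u\sim v\\k_S(u)=d-1,\ k_S(v)=0}}[S\triangle\{u,v\}]
-\sum_{\substack{u\sim v\\k_S(u)=d,\ k_S(v)=1}}[S\triangle\{u,v\}].$$
For a singleton $S$ the first sum is empty, because $d-1\ge2$. So $h$ preserves the span of the singletons and acts there as $n-d-2-A$, where $A$ is the adjacency matrix. The top eigenvalue $d$ of $A$ is simple, with eigenvector $x$.

Being Hermitian, $h$ also preserves the span of the other cuts with $d$ edges. Such a cut has no vertex with $k_S(v)=d$. Otherwise, flipping that vertex would leave no cut edges, and the cut would be a singleton. There are two cases.

- No vertex has $k_S(v)=d-1$. Then the column of $h$ at $[S]$ has only a diagonal entry, which is at least $n-2d$.
- Some vertex has $k_S(v)=d-1$. Then the cut edges touch at most $d+2$ vertices, so the diagonal entry is at least $n-d-2$. Cut edges form a bipartite graph, so three such vertices would need at least $3(d-1)-2>d$ edges. Hence there are at most two. Each has exactly one uncut edge, so the off-diagonal entries sum to at most $2$.

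By Gershgorin's theorem, all eigenvalues on this span are at least $\min(n-2d,\,n-d-4)$. This exceeds $n-2d-2$. $\square$

### B. Proof of Theorem 1

Choose a Cartan subalgebra $\mathfrak t$ of $\mathfrak l$ that is spanned by Hermitian operators and contains $Q$ and $h$. The vector $\Omega$ spans the lowest eigenspace of $Q$, so it is a weight vector whose weight is extreme. Let $\lambda$ be its weight for $\mathfrak s$, and choose simple roots so that $\lambda$ is the highest weight. Write
$$\mathfrak l=\mathfrak n_-\oplus\mathfrak m\oplus\mathfrak n_+ .$$
Here $\mathfrak m$ is spanned by $\mathfrak t$ and the root spaces orthogonal to $\lambda$. The spaces $\mathfrak n_\pm$ collect the roots with positive and negative inner product with $\lambda$.

The algebra $\mathfrak n_+$ kills $\Omega$, and $\mathfrak m$ preserves its line. The map $z\mapsto z\Omega$ is injective on $\mathfrak n_-$, and it sends different root spaces to different weight spaces. Taking adjoints exchanges $\mathfrak n_+$ and $\mathfrak n_-$.

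**Lemma 7.** *The algebra $\mathfrak s$ is simple, and $\lambda$ is a fundamental weight $\omega_j$. There are a root vector $y$, whose root has coefficient $-1$ on the simple root $\alpha_j$, and elements $f_0,\dots,f_d\in\mathfrak m$ such that*
$$e_0=y+f_0,\qquad e_d=y^\dagger+f_d,\qquad e_k=f_k\quad(0<k<d).\tag{5}$$
*They satisfy $f_k^\dagger=f_{d-k}$ and $[Q,f_k]=(d-2k)f_k$, and*
$$[f_0,y]\ne0,\qquad[f_1,y]\ne0,\qquad[f_k,y]=0\quad(2\le k\le d).\tag{6}$$

*Proof.* By Lemma 6, $x=e_0\Omega$ is a weight vector. So the $\mathfrak n_-$-component of $e_0$ is a single root vector $y$, with $y\Omega=x$. Call its root $-\beta$. By (4), the other $e_k$ have no $\mathfrak n_-$-component. Taking adjoints gives (5), and also $f_k\Omega=0$ for all $k$. The relations for $f_k^\dagger$ and $[Q,f_k]$ are inherited from the $e_k$.

Thus $\mathfrak m$, $y$ and $y^\dagger$ generate $\mathfrak l$. Consider the root lattice modulo the roots orthogonal to $\lambda$. This quotient is free on the simple roots not orthogonal to $\lambda$, and it is generated by $\beta$. Hence there is exactly one such simple root $\alpha_j$, its coefficient in $\beta$ is $1$, and $\lambda=a\omega_j$ for an integer $a\ge1$. The action is faithful, so $\lambda$ is nonzero on every simple ideal. Therefore $\mathfrak s$ is simple.

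The module $W$ embeds in the $a$-th tensor power of the fundamental module, with $\Omega$ going to a tensor power of the highest weight vector. It follows that $\langle\Omega,e^{\tau B}\Omega\rangle$ is an exponential in $\tau$ times the $a$-th power of an entire function. Direct calculation gives
$$\langle\Omega,e^{\tau B}\Omega\rangle=\cosh^n\tau+\sinh^n\tau .$$
This has a simple zero wherever $\tanh\tau$ is a nonreal $n$-th root of $-1$. So $a=1$.

It remains to prove (6). We have $[f_k,y]\in\mathfrak n_-$ and $[f_k,y]\Omega=f_kx$. Also $y^\dagger x=\|x\|^2\Omega=n\Omega$. Thus (4) gives (6) for $k\ge1$.

Suppose that $[f_0,y]=0$. Then $e_0^i\Omega=y^i\Omega$ for all $i$. Put $q=\langle\lambda,\beta^\vee\rangle$. The representation theory of $\mathfrak{sl}_2$ gives
$$y^{q+1}\Omega=0,\qquad\|y^2\Omega\|^2=\frac{2(q-1)}q\,\|y\Omega\|^4 .$$
Counting nonadjacent pairs gives $\|e_0^2\Omega\|^2=2n(n-d-1)$, so $q=n/(d+1)$. By Brooks' theorem, a connected non-complete graph of maximum degree $d\ge3$ is $d$-colourable [18]. So $\Gamma$ has an independent set of size at least $n/d>q$. Flipping $q+1$ of its vertices in turn shows that $e_0^{q+1}\Omega\neq0$, a contradiction. $\square$

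We next remove the exceptional algebras and the spinor-like representations.

**Lemma 8.** *If $n_0$ is large enough, then $\mathfrak s$ is classical of rank $r\ge4$. If it has type $B_r$, $C_r$ or $D_r$, then $j\le r-2$ in the standard numbering.*

*Proof.* We first exhibit many eigenvalues of two adjoint operators.

Let $S$ be a connected vertex set. Order it so that each vertex after the first has an earlier neighbour, and let $k_i\ge1$ be the number of earlier neighbours of the $i$-th vertex. By (4),
$$[e_{k_{|S|}},[\cdots[e_{k_2},e_0]\cdots]]\,\Omega=e_{k_{|S|}}\cdots e_{k_2}e_0\Omega .$$
This vector has a positive coefficient at $[S]$. Hence the cut size of every connected set is an eigenvalue of $\operatorname{ad}_Q$ on $\mathfrak l$.

A connected graph of minimum degree at least three has a spanning tree with at least $n/4$ leaves [19]. At least $dn/8$ edges of $\Gamma$ meet these leaves. Take all non-leaves, and add each leaf independently with probability $1/2$. The resulting set is connected, and its expected cut size is at least $dn/16=m/8$. Grow a set attaining this size one vertex at a time, keeping it connected. Each step changes the cut by at most $d$. Therefore
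$$\operatorname{ad}_Q\text{ has at least }\lfloor n/32\rfloor\text{ distinct eigenvalues that are }\ge m/16.\tag{7}$$
In particular $\dim\mathfrak s\ge\lfloor n/32\rfloor$, which proves the first assertion.

Now put $N=(n-B)/2$, and let $i\le d$ be even. The $i$-th elementary symmetric polynomial in the signs $(Z_uZ_v)_{u\sim v}$ depends only on the number of cut edges at $v$. Hence
$$\sum_vX_v\sum_{I}\ \prod_{u\in I}Z_u,$$
with $I$ ranging over the $i$-element sets of neighbours of $v$, is a linear combination of the $e_k$. It maps $|+\rangle^{\otimes n}$, on which $N=0$, to a nonzero vector on which $N=i$. Therefore
$$\operatorname{ad}_N\text{ has at least }\lfloor d/4\rfloor\text{ distinct eigenvalues that are }\ge d/2.\tag{8}$$

Suppose that $\mathfrak s$ has type $B_r$, $C_r$ or $D_r$, and that $j\ge r-1$. In the usual coordinates, $\lambda$ is one of
$$(1,\dots,1,0),\qquad(1,\dots,1),\qquad(\tfrac12,\dots,\tfrac12,\pm\tfrac12).$$
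Let $H\in\mathfrak l$ be Hermitian, with integer eigenvalues on $W$ lying in an interval of length $R\ge1$. Conjugate $H$ into $\mathfrak t$, and let $c_1,\dots,c_r$ be the coordinates of its $\mathfrak s$-component, with $|c_1|\ge\dots\ge|c_r|$. The root values $c_i\pm c_l$ are integers, so $2c_i\in\mathbb Z$.

The Weyl group can prescribe the signs of the first $r-1$ coordinates of $\lambda$, and of all $r$ in types $B$ and $C$. Compare the weight whose signs agree with those of the $c_i$ to the weight whose signs are opposite. This gives
$$R\ge\sum_{i\le r-1}|c_i|-|c_r|\ge\sum_{i\le r-2}|c_i|,$$
and so $\sum_i|c_i|\le2R$. Thus the $|c_i|$ take $O(\sqrt R)$ distinct values, and for any $T>0$ at most $4R/T$ of them are $\ge T/2$. Every root value $\ge T$ involves one of these large coordinates and at most one other. Hence $\operatorname{ad}_H$ has $O(R^{3/2}/T)$ distinct eigenvalues $\ge T$.

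For $H=Q$ and $R=m$, (7) gives $n=O(\sqrt{dn})$, so $d\ge cn$ for an absolute $c>0$. For $H=N$ and $R=n$, (8) gives $d=O(n^{3/4})$. These are incompatible for large $n$. $\square$

**Lemma 9.** *The algebra $\mathfrak s$ acts on $W$ as the full complex special linear, orthogonal or symplectic algebra.*

*Proof.* Let $U$ be the defining module of $\mathfrak s$, with a Hermitian inner product invariant under the compact form. Let $\mathfrak l$ act on $U$ through $\mathfrak s$.

The root $\alpha_j$ gives an $\mathfrak m$-invariant decomposition with $\dim U_1=j$. In type $A$ it is $U=U_1\oplus U_0$. In the other types it is $U=U_1\oplus U_0\oplus U_{-1}$, where $U_{\pm1}$ are isotropic and $\dim U_0\ge4$ by Lemma 8. The operator $y$ lowers the index by one, and $y^\dagger$ raises it.

Restriction to $U_1$ identifies the degree $-1$ part of $\mathfrak s$ with the $\mathfrak m$-module $U_1^*\otimes U_0$. Because $y$ is a root vector,
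$$y=\xi\otimes u$$
for weight vectors $\xi\in U_1^*$ and $u\in U_0$. Both are eigenvectors of $Q$. For $k\ge2$, (6) reads $f_k\xi\otimes u+\xi\otimes f_ku=0$. So both are also eigenvectors of these $f_k$.

Insert (5) into Lemma 5 and take the part of degree $-1$. The result is
$$(2f_0f_1-f_1f_0)(\xi\otimes u)=0.$$
Writing $F=2f_0f_1-f_1f_0$ on each factor, this expands to
$$F\xi\otimes u+f_0\xi\otimes f_1u+f_1\xi\otimes f_0u+\xi\otimes Fu=0 .$$
The four terms shift the $Q$-eigenvalue of the first factor by $2d-2$, $d$, $d-2$ and $0$. These numbers are distinct because $d\ge3$. Hence
$$f_0\xi\otimes f_1u=0,\qquad f_1\xi\otimes f_0u=0.\tag{9}$$

*Suppose that $f_0u\ne0$.* Then $f_1\xi=0$ by (9), so $f_1u\ne0$ by (6), and so $f_0\xi=0$ by (9). Thus $\xi$ is a common eigenvector of $Q$ and all the $f_k$. Its kernel in $U_1$ is invariant under these operators and is killed by $y$ and $y^\dagger$. By (5), this kernel is invariant under $\mathfrak l$. Since $U$ is irreducible, the kernel is zero. So $j=1$ and $W\cong U$.

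*Suppose that $f_0u=0$.* Then $f_0\xi\ne0$ by (6), so $f_1u=0$ by (9). Thus $u$ is a common eigenvector of $Q$ and all the $f_k$. Let $U'$ consist of the vectors of $U_0$ orthogonal to $u$ for the Hermitian product and, outside type $A$, also for the invariant bilinear form.

The family $\{Q,f_0,\dots,f_d\}$ is closed under adjoints and is skew for the bilinear form, so it preserves $U'$. Both $y$ and $y^\dagger$ kill $U'$. As before, $U'=0$. Outside type $A$ this gives $\dim U_0\le2$, which is impossible. In type $A$ it gives $\dim U_0=1$, so $j=r$ and $W\cong U^*$. $\square$

*Proof of Theorem 1.* It remains to identify the type. The vector $\Omega$ has a nonzero component in every eigenspace of $B$ within the sector $X^{\otimes n}=1$. So the spectrum of $B$ on $W$ is
$$\{\,n-4i:\ 0\le i\le\lfloor n/2\rfloor\,\}.\tag{10}$$

Suppose that $\mathfrak s$ is orthogonal or symplectic. Then some antiunitary $J$ on $W$ reverses the signs of the traceless parts of $B$ and $Q$. So $JBJ^{-1}=2b-B$, where by (10) $b=0$ for even $n$ and $b=1$ for odd $n$.

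The vector $J\Omega$ spans the top eigenspace of $Q$ in $W$. Projecting $|+\rangle^{\otimes n}$ shows that this eigenspace contains $\phi=\sum[S]$, summed over all maximum cuts. Apply $J$ to the equation $B\Omega=x$. We find that $B\phi-2b\phi$ is supported on cuts with exactly $d$ fewer edges than the maximum.

The entries of $B$ and $\phi$ are nonnegative. So in any maximum cut, flipping a vertex preserves the cut size for exactly $2b$ vertices and lowers it by $d$ for all the others. The uncut edges therefore form a graph with $2b$ vertices of degree $d/2$ and no other non-isolated vertices. For $b=1$ this would force $d=2$. Hence $b=0$, every edge is cut, and $\Gamma$ is bipartite. With Lemma 9, this proves case 1.

Now let $\Gamma$ be bipartite, with sides $V_1$ and $V_2$ of size $n/2$. Let $J$ be complex conjugation followed by $\prod_{v\in V_1}Y_v\prod_{v\in V_2}Z_v$. Then $J$ commutes with $iB$ and $iC$, and $J^2=(-1)^{n/2}$. It maps $|+\rangle^{\otimes n}$ to a multiple of $|-\rangle^{\otimes n}$, which lies in $W$ by (10). Hence $JW=W$.

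So $\mathfrak g_W$ is contained in $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$, according to the sign of $J^2$. An irreducible module has at most one invariant bilinear form up to scale, so Lemma 9 gives equality. $\square$

### C. Proof of Theorem 2

Averaging over one angle acts on $W^{\otimes2}\otimes\overline W^{\otimes2}$ as an orthogonal projection, $P_B$ or $P_C$. The powers $(P_BP_C)^p$ converge to the projection onto the common fixed space. This is the Haar average over the closed group generated by the circuit. Scalars affect neither variance, so (1) and (2) apply in the limit, with $B$ and $C$ replaced by their traceless parts on $W$.

For the traceless part $H_0$ of $H$ we have $\|H_0\|_F^2=D\sigma_H^2$. The remaining quantities are as follows.

| $\mathfrak k$ | $\dim\mathfrak k$ | $\lVert\rho_{\mathfrak k}\rVert_F^2$ | $\lVert H_0\rVert_{\rm K}^2/\lVert H_0\rVert_F^2$ |
|---|---|---|---|
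| $\mathfrak{su}(W)$ | $D^2-1$ | $1-1/D$ | $2D$ |
| $\mathfrak{so}(W)$ | $D(D-1)/2$ | $1/2$ | $D-2$ |
| $\mathfrak{sp}(W)$ | $D(D+1)/2$ | $1/2$ | $D+2$ |

In the last two rows we used $\rho_{\mathfrak k}=(\rho-J\rho J^{-1})/2$, where the two pure states are orthogonal. Substitution gives both variance formulas.

The bound $\sigma_H^2\le m^2$ holds because $\|H\|\le m$. For the lower bound, let $c$ be an eigenvalue of $H|_W$ closest to the mean, and put $Y=(H-c)W\ne0$. The other generator $H'$ has at most $m+1$ distinct eigenvalues. So $\sum_{i\ge0}H'^{\,i}Y$ has dimension at most $(m+1)\dim Y$.

This space is invariant under $H'$. It is also invariant under $H$, since $H-c$ maps it into $Y$. It therefore equals $W$, and $\dim Y\ge D/(m+1)$. Distinct eigenvalues of $H$ differ by at least $2$, so all eigenvalues other than $c$ are at distance at least $1$ from the mean. Hence $\sigma_H^2\ge1/(m+1)$.

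Finally, $\mathcal L$ is a trigonometric polynomial of degree at most $2m$ in each angle. Parseval's identity gives $\operatorname{Var}[\partial_\theta\mathcal L]\le4m^2\operatorname{Var}[\mathcal L]$ at every depth, which proves (3). $\square$

### D. Proof of Theorem 3

Each vector $e_{k_1}\cdots e_{k_s}\Omega$ lies in $W$. Let $|S|<n/2$, and consider the coefficient of $[S]$ in this vector.

- If $|S|>s$, the coefficient is zero.
- If $|S|=s$, it counts the ways to delete the vertices of the induced graph $\Gamma[S]$ one at a time, so that the $i$-th vertex has degree $k_i$ when it is deleted.

In each part we choose words and sets for which these coefficients form a triangular matrix with positive diagonal. By the first property, it suffices to compare sets of equal size.

*Part 1.* We may assume $L\ge1$. Root a spanning tree. Repeatedly remove a minimal subtree of descendants with at least $L$ vertices. Each removed subtree has at most $dL$ vertices, and we keep a connected $L$-element subset of it. This gives at least $n/(2dL)$ disjoint connected sets. Each is adjacent to at most $dL$ others, so we can select at least $n/(4d^2L^2)\ge L$ that are pairwise nonadjacent.

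It follows that for every partition $L\ge\mu_1\ge\dots\ge\mu_L\ge1$ there is a set $S_\mu$ whose induced graph has components of sizes $\mu_1,\dots,\mu_L$. Its size is at most $L^2<n/2$. Put $e_+=\sum_{k\ge1}e_k$ and
$$w_\mu=(e_+^{\mu_L-1}e_0)\cdots(e_+^{\mu_1-1}e_0)\Omega .$$
Its coefficient at $[S_\mu]$ is positive.

Suppose that its coefficient at $[S_{\mu'}]$ is nonzero, with $|S_{\mu'}|=|S_\mu|$. A vertex added by $e_+$ has an earlier neighbour. So for every $i$, the first $\mu_1+\dots+\mu_i$ vertices added lie in at most $i$ components. Thus $\mu'$ dominates $\mu$. The matrix is triangular, and $D\ge\binom{2L-1}L\ge2^{L-1}$.

*Part 2.* Number the path of the comb $1,\dots,\ell$. Discard any teeth at its ends or its exact middle. Reverse the numbering if necessary, and keep every other tooth in the first half. We are left with a set $P$ of at least $(t-3)/4$ tooth positions in $[2,\ell/2]$, no two consecutive.

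For $I=\{p_1<\dots<p_k\}\subseteq P$, let $S_I$ consist of the path and the teeth at $I$. Put $p_0=0$. Associate with $I$ the degree sequence made of the blocks
$$\bigl(3,\ 0,\ 1^{\,p_i-p_{i-1}-2},\ 0\bigr),\qquad i=1,\dots,k,$$
followed by $(1^{\,\ell-p_k-1},0)$. Exponents denote repetition. The graph $\Gamma[S_I]$ admits this sequence: block $i$ deletes vertex $p_i$, then its tooth, then the remaining path to its left.

Suppose that $\Gamma[S_{I'}]$ admits the same sequence, where $I'=\{p'_1<\dots<p'_k\}$. We claim that $I'\le I$ lexicographically. Assume inductively that the first $i-1$ positions agree, and that the first $i-1$ blocks deleted exactly the path up to $p_{i-1}$ with its teeth.

Block $i$ begins by deleting a vertex $p'\ge p_i'$ of degree three. This leaves a tooth, a left component and a right component. The other $p_i-p_{i-1}\le\ell/2$ deletions in the block have degree at most one, so they split no component. Two of them have degree zero, so they erase two whole components.

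The right component alone has at least $\ell/2$ vertices. Hence the erased components are the tooth and the left component, which together have at least $p'-p_{i-1}$ vertices. This gives $p_i'\le p'\le p_i$. If $p_i'=p_i$, the block deletes exactly those two components and the vertex $p_i$, and the induction continues.

The claim gives triangularity, so $D\ge2^{|P|}$. $\square$

### E. Proof of Corollary 4

Part 3 follows from (3) and the first part of Theorem 3. For parts 1 and 2, it suffices to find an induced comb with $\Omega(n)$ teeth and fewer than $n/2$ vertices.

*Random regular graphs.* For fixed $d\ge3$, a random $d$-regular graph is connected with probability $1-o(1)$ [20]. Also, for every $\eta>0$ there is $\varepsilon\in(0,1)$ such that, with probability $1-o(1)$, every set $S$ of size at most $\varepsilon n$ has at least $(d-2-\eta)|S|$ boundary edges [21, Sec. 4.6]. With $\eta=0.1$, this says that
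$$\text{every set }S\text{ with }|S|\le\varepsilon n\text{ spans at most }1.05\,|S|\text{ edges.}\tag{11}$$

We find a long induced path by a depth-first search, adapting the method of Ref. [22]. Maintain an induced path, and repeat the following steps.

- If the last vertex has an unvisited neighbour, visit that neighbour. Append it if it has no other neighbour on the path, and otherwise mark it *rejected*.
- If the last vertex has no unvisited neighbour, remove it from the path and mark it *finished*.
- If the path is empty, start a new one at an unvisited vertex. After the first start, choose this vertex adjacent to a visited one.

Stop when $s=\lfloor\varepsilon n\rfloor$ vertices have been visited. Each visited vertex after the first has an earlier neighbour, and each rejected vertex has two. By (11), at most $0.05s+1$ vertices are rejected. Each finished vertex has at least three visited neighbours, so by (11) at most $0.7s$ are finished. The current path therefore has at least $s/4-1$ vertices.

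Take a subpath with $\ell=\lfloor\varepsilon n/(5d)\rfloor$ vertices. Let $R$ be its set of outside neighbours, and let $b\ge(d-2)\ell\ge\ell$ be the number of edges from it to $R$. The subpath and $R$ together have fewer than $\varepsilon n/2$ vertices. So (11) gives
$$\ell-1+b\le1.05(\ell+|R|),\qquad\text{whence}\qquad|R|\ge0.9b-1 .$$
At least $2|R|-b\ge0.8\ell-2$ vertices of $R$ have exactly one neighbour on the subpath. Each is adjacent to, or shares that neighbour with, fewer than $2d$ of the others. A greedy choice gives an induced comb with at least $(0.8\ell-2)/(2d)$ teeth.

*Periodic lattices.* Put $k=\lfloor M/4\rfloor$. Take a Hamiltonian path of the grid $\{0,\dots,k-1\}^\delta$, multiply its coordinates by four, and fill in the intermediate lattice points. The result is an induced path in $\mathbb Z_M^\delta$. From the midpoint of each segment of length four, add a tooth one step in a positive perpendicular direction.

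A path vertex has at most one coordinate that is nonzero modulo four. A tooth has exactly two, equal to $2$ and $1$. So each tooth has exactly one neighbour on the path. No edge among these vertices wraps around the torus, and all teeth have odd coordinate sum, so no two teeth are adjacent. This induced comb has $k^\delta-1=\Omega(n)$ teeth and at most $5k^\delta<n/2$ vertices. $\square$
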